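\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{e}}
\newcommand{\ave}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}

\title{The Exact Order of the Karmarkar-Karp Discrepancy\\ for Uniform Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest differencing method of Karmarkar and Karp reduces $n$ numbers to a
single discrepancy $L_n$. For independent inputs, uniform on $[0,1]$, we
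determine its mean up to a constant factor:
\[
-\ln\ave{L_n}=\frac{\ln^2(n/\log_2n)}{2\ln2}
+\Big(\frac32+\frac{1+\gamma}{\ln2}\Big)\ln n
-\Big(\frac{\gamma}{\ln2}+\frac{\pi^2}{12}\Big)\ln\ln n+O(1),
\]
where $\gamma$ is Euler's constant. We also prove that $\ln(L_n/\ave{L_n})$ is
tight. The whole distribution thus lives on one scale, as Boettcher and Mertens
inferred from simulations. Their similarity solution has the correct terms of
order $\ln^2n$ and $\ln n\ln\ln n$, but it overestimates the discrepancy by a
factor $n^{\gamma/\ln2+o(1)}$. The proof reduces the algorithm to the iteration
of the map that sends a density to the law of its spacings. This map acts like a
conservation law with shocks, and we control it by two entropy inequalities.
\end{abstract}

\section{Introduction}

Draw $n$ numbers independently and uniformly from $[0,1]$. Delete the two
largest, insert their difference, and repeat until one number $L_n$ is left.
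This is the \emph{largest differencing method} (LDM) of Karmarkar and Karp
\cite{KK}. It splits the input into two parts whose sums differ by $L_n$. In this
paper we find the size of $L_n$ up to a constant factor.

LDM is the standard polynomial time heuristic for number partitioning. The best
partition has discrepancy of order $\sqrt n\,2^{-n}$ \cite{KKLO,BCP}, whereas
Yakir \cite{Yakir} proved that $\ave{L_n}=n^{-\Theta(\ln n)}$. Later work, mostly
for Gaussian inputs, gives evidence that a large gap is unavoidable. It comes
from the geometry of the solution space \cite{GK}, from low degree algorithms
\cite{MS}, and from worst-case lattice problems \cite{VV}.

The closest earlier work is that of Boettcher and Mertens \cite{BM}. They
approximated LDM by a rate equation and solved it with a similarity Ansatz. In
their model $1/\ave{nL_n}$ is represented by the series
\begin{equation}\label{eq:f}
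f(n)=\sum_{j\ge0}\frac{n^j}{j!\,2^{\binom j2}},
\end{equation}
which also appears in \cite{ML}. They conjectured that
$-\ln\ave{L_n}\sim\ln^2n/(2\ln2)$, and that LDM has an asymptotic expansion
similar to that of $\ln f(n)$. They also concluded from simulations that a single
scale governs the entire distribution of $L_n$. The corrections to the leading
term are so large that a direct fit to simulations gives $0.65$ in place of
$1/(2\ln2)=0.72\ldots$, so the leading term alone says little about actual runs.
We find every unbounded term and prove the single scale property. Put
\begin{equation}\label{eq:Lambda}
\Lambda(n)=\frac{\ln^2(n/\log_2n)}{2\ln2}
+\Big(\frac32+\frac{1+\gamma}{\ln2}\Big)\ln n
-\Big(\frac{\gamma}{\ln2}+\frac{\pi^2}{12}\Big)\ln\ln n .
\end{equation}

\begin{theorem}\label{thm}
Let $L_n$, $n\ge3$, be the output of LDM on $n$ independent uniform numbers from
$[0,1]$.
\begin{enumerate}
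\item[(a)] For every $r>0$ there are constants $0<c_r<C_r<\infty$ such that
\[
c_r\,\E^{-r\Lambda(n)}\le\ave{L_n^r}\le C_r\,\E^{-r\Lambda(n)}\qquad\text{for all }n.
\]
\item[(b)] The sequence $\ln(L_n/\ave{L_n})$ is tight. Every subsequential limit
law of $L_n/\ave{L_n}$ is a mixture of exponential laws.
\end{enumerate}
\end{theorem}

In terms of \eqref{eq:f}, part (a) says that
\begin{equation}\label{eq:ratio}
\frac1{\ave{nL_n}}\asymp f(n)\;n^{\gamma/\ln2}\,(\ln n)^{1-\gamma/\ln2-\pi^2/12}.
\end{equation}
Thus LDM beats its similarity model by a factor of about $n^{0.83}$. We do not
prove that $L_n/\ave{L_n}$ converges in law.

The paper proceeds as follows. Section~\ref{sec:rec} recalls the description of
LDM by exponential variates. Section~\ref{sec:cont} shows that each halving of
the list applies a deterministic map to the distribution of their rates. In
Section~\ref{sec:sim} we find an exact orbit of this map and reduce
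Theorem~\ref{thm} to the claim that LDM follows it. The stability estimate behind
this claim is proved in Section~\ref{sec:ent} and applied in
Sections~\ref{sec:early} and~\ref{sec:late}. It adapts the relative entropy
method of Dafermos \cite{Dafermos} and DiPerna \cite{DiPerna}. The idea of
pairing a single entropy with the primitive of the solution, in order to recover
a comparison principle, comes from De Lellis, Otto and Westdickenberg \cite{DOW}.

Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line, and $n$ is large.

\section{Exact Recursions}\label{sec:rec}

Following Lueker \cite{Lueker}, we run LDM on the first $n$ points of a Poisson
process of rate one. If $\Gamma_a$ denotes a gamma variable of shape $a$, the
output $\hat L_n$ has the law of $\Gamma_{n+1}L_n$, with independent factors.

We use the following recursion from \cite{Yakir}, in the form given in
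\cite[Sec.~3]{BM}. Let the current list be $x_1<\dots<x_m$, put $x_0=0$, and
condition on the ranks at which all earlier differences were inserted. Then the
gaps $x_j-x_{j-1}$ are independent exponentials with rates $\lambda_j$. Initially
all rates are $1$. If the next difference becomes the $k$-th smallest number, the
new rates are
\[
(\lambda_1+\lambda_m,\dots,\lambda_k+\lambda_m,\lambda_k,\dots,\lambda_{m-2})
\quad\text{or}\quad
(\lambda_1+\lambda_m,\dots,\lambda_{m-2}+\lambda_m,\lambda_m),
\]
for $k\le m-2$ and $k=m-1$, respectively.

Let $\mu_m$ be the \emph{top rate} $\lambda_m$ at list size $m$, and put
$\mu_1=\mu_2$. Given the ranks, the top gap is independent of the $m-2$ smallest
numbers. We may therefore insert $Y_m=X_m/\mu_m$ in its place, where the $X_m$
are fresh standard exponentials. By induction this preserves the joint law of the
ranks and the current list. We work with this version, in which $\mu_m$ is known
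before $X_m$ is drawn and
\begin{equation}\label{eq:output}
\hat L_n=X_2/\mu_2 .
\end{equation}

Regard the rates as a nonincreasing step function, $\lambda(x)=\lambda_j$ on
$(x_{j-1},x_j]$. One step sets $\lambda$ to zero above the third largest number
and then adds $\mu_m$ on $(0,Y_m]$. Hence $1=\mu_n\le\mu_{n-1}\le\dots\le\mu_1$.
The largest rate at size $m\ge2$ is $1+\sum_{j>m}\mu_j$, and it at most doubles
in each step. Our object of study is the measure
\[
\Xi=\sum_{j=1}^n\delta_{\ln\mu_j}.
\]

\section{Continuum Limit}\label{sec:cont}

Let $\nu$ be a finite measure on $\mathbb R$, thought of as a distribution of
log-rates $u=\ln\lambda$. Exponentials with these rates have total density
$\rho(x)=\int\lambda\E^{-\lambda x}d\nu$. Near $x$ their spacings have rate
$\rho(x)$, so the density of all spacings is the classical mixture \cite{Pyke}
\[
(\cT\rho)(y)=\int_0^\infty\rho(x)^2\E^{-\rho(x)y}\,dx .
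\]
We pass to the coordinate $w=-\ln x$. With $g(y)=\E^{-y}\exp(-\E^{-y})$ and
$z=\E^{u-w}$, put
\[
p(w)=(g*\nu)(w)=\int z\E^{-z}d\nu(u)=x\rho(x),\qquad
q=p+p'=\int z^2\E^{-z}d\nu(u).
\]
Let $\nu^+$ be the image of $p\,dw$ under the map
$w\mapsto u^+=w+\ln p(w)=\ln\rho(x)$, whose derivative is $q/p>0$. Then $g*\nu^+$
is $\cT\rho$ in the new coordinate. We describe $\nu$ by a distribution function
$s(u)=\text{const}+\nu(-\infty,u]$ and by its smoothed version $S=g*s$. Keeping
the same constant for $\nu^+$, and writing $\ell^+$ for the density of $\nu^+$,
we have
\begin{equation}\label{eq:map}
s^+(u^+)=S(w),\qquad \ell^+(u^+)=p(w)^2/q(w).
\end{equation}
An \emph{orbit} is a sequence with $\nu_{t+1}=\nu_t^+$. The map commutes with
translations. Multiplying $\nu$ by $a$ multiplies $\nu^+$ by $a$ and translates
it by $\ln a$. For $w_*\in\mathbb R$ let
$\|F\|_{w_*}=\int|F(w)|\min(1,\E^{(w-w_*)/2})\,dw$.

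\begin{lemma}\label{lem:basic}
Let $\nu,\tilde\nu$ have mass at most $A$, where $A\ge1$.
\begin{enumerate}
\item[(a)] $p,q\le A$, \ $q^2\le CAp$, and $\ell^+(u)\le\nu^+(-\infty,u]$.
\item[(b)] $s^+(u)\ge S(u-\ln A)$, and $S(u)\ge s(u-R)-A\E^{-R}$ for $R>0$.
\item[(c)] If $\lambda(r)$ and $\lambda^+(r)$ are the increasing rearrangements of
$\E^u$ under $\nu$ and $\nu^+$, then $\lambda^+(r)\ge\int_0^r\lambda$.
\item[(d)] $\cT$ is $2$-Lipschitz on nonnegative functions in $L^1$, and
$\|g*\nu^+-g*\tilde\nu^+\|_{w_*}\le C\sqrt A\,\|g*\nu-g*\tilde\nu\|_{w_*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S(w)=\text{const}+\int\E^{-z}d\nu$. With \eqref{eq:map} and the
Cauchy-Schwarz inequality this gives (a) and (b). For (c), note that
$\lambda^+(r)=\int\lambda\E^{-\lambda x}d\nu$ where $\int\E^{-\lambda x}d\nu=r$.
Among weights in $[0,1]$ with integral $r$, the indicator of the smallest rates
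gives the least value. For (d), the derivative of $a^2\E^{-ay}$ in $a$ is
$a(2-ay)\E^{-ay}$, which has norm $1+2\E^{-2}$ in $L^1(dy)$. Its weighted norm is
at most $C$ times the weight at $y=1/a$. Since only $a\le A/x$ occurs, this is at
most $C\sqrt A$ times the weight at $x$.
\end{proof}

LDM uses every second spacing, so we expect $\Xi\approx\frac12\Xi^+$. To make
this precise, put
\[
\rho_m(x)=1+\sum_{j>m}\mu_j\E^{-\mu_jx},\qquad N_m(x)=\int_0^x\rho_m,\qquad N=N_0 .
\]

\begin{lemma}\label{lem:noise}
Fix a large $B\le2n$, a real $w_*$ and $D\ge0$ with $x_1=\E^{-w_*-D}\le n/2$. Let
$\Xi^\flat$ be the restriction of $\Xi$ to $[w_*,\infty)$. Outside an event of
probability at most $\exp(-B^{1/20})$, the conditions
\begin{equation}\label{eq:noisehyp}
N(\E^{-w_*})\le B,\qquad x_1\sum_{j>B}\mu_j\le1
\end{equation}
imply
\[
\int_{w_*+2D+\ln B}^\infty\Big|g*\Xi-\tfrac12\,g*(\Xi^\flat)^+\Big|\,dw
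\le B^{0.98}+CB\E^{-D}.
\]
\end{lemma}

\begin{proof}
\emph{Concentration.} Consider levels $x$ between $x_1\E^{-4\ln^2B}$ and $x_1$.
Under \eqref{eq:noisehyp} we have $x\rho_m(x)\le N_m(x)\le B$. We may assume that
the initial list has $x+O(B^{0.6})$ numbers below $x$ and at least three above,
and that for all $m\ge2$
\begin{align}
x+\#\{j>m:Y_j\le x\}&=N_m(x)+O(B^{0.6}),\label{eq:c1}\\
x+x\sum_{j>m}\mu_j\one[Y_j\ge x]&=x\rho_m(x)+O(B^{0.6}).\label{eq:c2}
\end{align}
Indeed, the differences of the two sides are martingales with predictable
variance $O(N(x))=O(B)$. By Freedman's inequality \cite{Freedman}, a martingale
with increments bounded by $b$ reaches $\pm a$ with predictable variance at most
$V$ with probability at most $2\exp(-a^2/(2V+2ab))$. In \eqref{eq:c2} we apply it
to the terms with $\mu_jx\le B^{0.1}$. There are at most $2B$ other terms, and
each has $Y_j\ge x$ with conditional probability at most $\exp(-B^{0.1})$. A union
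bound over a grid of mesh $1/B$ in $\ln x$, together with monotonicity, covers all
levels.

\emph{Passing a level.} Let $\tau=\tau(x)$ be the list size when, for the first
time, at most two numbers exceed $x$. Until then no deletion affects $(0,x]$, and
at that time $x$ lies in one of the top two gaps. With $\hat p(x)=x\rho_\tau(x)$
we get, at size $\tau$,
\begin{equation}\label{eq:pass}
\tau=N_\tau(x)+O(B^{0.6}),\qquad
\mu_\tau\le\lambda(x)\le\lambda_{\tau-1},\qquad
x\lambda(x)=\hat p(x)+O(B^{0.6}).
\end{equation}
In particular $\mu_\tau\le2B/x$, and so
\begin{equation}\label{eq:past}
x\sum_{j>\tau(x)}\mu_j\le1+2B^2 .
\end{equation}
For $x'=x/B^2$ this gives $N_{\tau(x')}(x')\le\tau(x)-\tau(x')+O(1)$, hence
$2\tau(x')\le\tau(x)+O(B^{0.6})$. Therefore $\tau(x_2)=O(B^{0.6})$ for
$x_2=x_1\E^{-3\ln^2B}$. For any $x'\le x$, \eqref{eq:pass} also gives
\[
0\le\tau(x)-\tau(x')\le(x/x'-1)\,\hat p(x')+O(B^{0.6}).
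\]
So $\tau$ has jumps $O(B^{0.6})$. Call $x\in[x_2,x_1]$ \emph{thick} if
$\hat p(x)\ge B^{0.95}$. The other levels are covered by $O(\ln^2B)$ intervals
$[x',\E x']$, on each of which $\tau$ changes by $O(B^{0.95})$. Thus every
subinterval of $[0,\tau(x_1)]$ of length $B^{0.96}$ contains $\tau(x)$ for a thick
$x$.

\emph{Thick levels.} Let $x$ be thick. From $\hat p(x)\le x+1+B\mu_\tau x$ we get
$\mu_\tau x\ge B^{-0.05}/2$. At size $\tau$ at least $\hat p(x)/2-O(B^{0.6})$
numbers exceed $x/2$, so the third largest exceeds $x/2$ during the next $B^{0.7}$
steps. By \eqref{eq:c1} at level $x/2$, one of these steps inserts a number below
$x/2$. The second rate from the top does not decrease while insertions occur at
the top, and the first other insertion makes the top rate at least that large.
Hence $\mu_j\ge\lambda(x)\ge B^{0.9}/x$ for $j\le\tau-2B^{0.7}$, where $\lambda(x)$
is taken at size $\tau$. It follows that
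\begin{equation}\label{eq:thick}
N(x)=2\tau+O(B^{0.7}),\qquad \rho_0(x)=(1+O(B^{-0.2}))\,\lambda(x).
\end{equation}

Define $\tilde\mu(m)=\rho_0(x)$, where $N(x)=2m$. Divide $[0,\tau(x_1)]$ into
intervals of length $\asymp B^{0.96}$ at values $\tau(x)$ with $x$ thick. On each
interval except the first and the last, and apart from $O(B^{0.7})$ sizes, both
$\ln\mu_{\lceil m\rceil}$ and $\ln\tilde\mu(m)$ lie between the values of
$\ln\rho_0$ at the two thick levels, up to $O(B^{-0.2})$. These values have total
range $O(\ln^2B)$. Moreover $\tau(x_1)=N(x_1)/2+O(B^{0.96})$, by \eqref{eq:pass}
and by \eqref{eq:thick} at a nearby thick level. Two exponential densities are at
$L^1$ distance at most $2\min(1,|\ln(\mu/\tilde\mu)|)$. Therefore
\[
\Big\|\sum_{j\le\tau(x_1)}\mu_j\E^{-\mu_jy}
-\tfrac12\cT(\rho_0\one_{[0,x_1]})(y)\Big\|_{L^1(dy)}\le B^{0.97}.
\]

Finally restrict to $y\le x_1\E^{-D}/B$, and let $\rho^\flat$ be the density that
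belongs to $\Xi^\flat$. Each of the following three changes costs $O(B\E^{-D})$.
We add the terms $j>\tau(x_1)$, using \eqref{eq:past}. We replace $\rho_0$ by
$\rho^\flat$, using Lemma~\ref{lem:basic}(d) and
$\int_0^{x_1}(\rho_0-\rho^\flat)\le2\E^{-D}N(\E^{-w_*})$. We add
$\frac12\cT(\rho^\flat\one_{(x_1,\infty)})$, which has mass at most $B$ and rates
at most $B/x_1$.
\end{proof}

\section{Similarity Solution}\label{sec:sim}

Let $J$ be the largest integer with $J2^J\le n$. For \emph{round} $k$ we always
write $i=J-k$, and we put
\[
a_k=n2^{-k}/J\asymp2^i,\qquad w_k=\sum_{0\le j<k}\ln a_j,\qquad
\Xi_k=a_k^{-1}\,\Xi(\,\cdot+w_k).
\]
In these units $\Xi\approx\frac12\Xi^+$ reads $\Xi_{k+1}\approx\Xi_k^+$. Let
$\Sigma_k$ be the smoothed version of the distribution function
$J-\Xi_k(u,\infty)$. Explicitly,
\begin{equation}\label{eq:helix}
J-\Sigma_k(u)=\frac1{a_k}\sum_j\big(1-\exp(-\mu_j\E^{-w_k-u})\big),\qquad
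J-\Sigma_{k+1}(u)=2\big(J-\Sigma_k(u+\ln a_k)\big).
\end{equation}

A \emph{reference} is a density $\bar\ell(u)=a\E^{\alpha u}$ with $a>0$ and
$0\le\alpha\le1$, together with a primitive $\bar s$. Its mass is infinite, but
$\bar p=\Gamma(1+\alpha)\bar\ell$, $\bar q=(1+\alpha)\bar p$ and $\bar S$ are
finite. Formula \eqref{eq:map} maps it to a reference with exponent
$\alpha^+=\alpha/(1+\alpha)$. Starting from $\bar s_1=\E^u$ we obtain the
\emph{similarity solution}
\begin{equation}\label{eq:ref}
\bar s_k(u)=\Big(\frac{\E^u}{b_k}\Big)^{1/k}=k\,\E^{(u-u_k)/k},\qquad
b_1=1,\quad b_{k+1}=\frac{b_k}{k\,\Gamma(1+1/k)^k},
\end{equation}
where $u_k=\ln(b_kk^k)$. Note that $u_{k+1}-u_k=1+\gamma+O(1/k)$. Following the
point $u_k$ to the last round suggests that $\mu_2$ is of order
\begin{equation}\label{eq:Omega}
\Omega=\E^{w_J+u_J}=b_J\,n^J2^{-\binom J2}.
\end{equation}
This is the dominant term of \eqref{eq:f} with $1/J!$ replaced by $b_J$. The
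Appendix shows that $\ln(n\Omega)=\Lambda(n)+O(1)$.

To compare a measure of density $\ell$ with a reference we write
\[
d=\bar s-s,\qquad h=\ell/\bar\ell,\qquad P=p/\bar p,\qquad Q=q/\bar q,\qquad
y=w+\ln\bar p(w).
\]
Then $dy=(1+\alpha)\,dw$, and \eqref{eq:map} gives
\begin{equation}\label{eq:rel}
\begin{gathered}
Q=P+\frac{dP}{dy},\qquad u^+=y+\ln P,\qquad \frac{du^+}{dy}=\frac QP,\qquad
h^+(u^+)=\frac{P^{2-\alpha^+}}{Q},\\
d^+(u^+)=\bar S(w)-S(w)+\bar s^+(y+\ln P)-\bar s^+(y).
\end{gathered}
\end{equation}
Call a point \emph{$\theta$-good} if $\bar S-S$ and its first two derivatives are
at most $\theta$ in absolute value there. We use two immediate facts.
\begin{enumerate}
\item[(F1)] If $|d|\le\theta$ around $w$, then $w$ is $C\theta$-good, up to the
contribution of the tails of $g$, $g'$ and $g''$. These decay exponentially for
$u<w$ and doubly exponentially for $u>w$.
\item[(F2)] If $w$ is $\theta$-good and $\theta\le c\,\bar p(w)$, then $u^+-y$ and
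$h^+(u^+)-1$ are $O(\theta/\bar p(w))$, and $d^+(u^+)=O(\theta)$.
\end{enumerate}
In round $k$, goodness refers to \eqref{eq:ref} unless we say otherwise.

\begin{proposition}\label{prop:main}
There is a constant $i_0$ such that for $i_0\le i\le J/2$ the point $u_k$ is
$1$-good for $\Sigma_k$ with probability at least $1-C\exp(-2^{i/20})$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $u_k$ be $1$-good and $x=\E^{-w_k-u_k}$. Then $\ln(\Omega x)=O(i^2)$ and
\[
\sum_j(1-\E^{-\mu_jx})=(i+O(1))\,a_k,\qquad \sum_j\mu_jx\,\E^{-\mu_jx}\le2a_k .
\]
If all $\mu_jx$ were at most $1$, the first sum would be at most twice the second.
Hence $\mu_2>1/x\ge\Omega\E^{-Ci^2}$. Since also $\mu_2\ge1$ and
$\Omega\le\E^{CJ^2}$, we obtain
\[
\prob{\Omega/\mu_2>t}\le C\exp\big(-\E^{c\sqrt{\ln t}}\big)\qquad(t\ge1).
\]
So every positive moment of $\Omega/\mu_2$ is bounded. On the same event, the
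number $m$ of indices with $\mu_jx>1$ is at most $Ci2^i$, and the largest rate at
size $m$ is at most $Ci2^i/x$. Hence $\mu_2\le2^mCi2^i/x$, and $\mu_2/\Omega$ is
bounded in terms of $i$ alone. Taking $i$ large and fixed shows that
$\ln(\mu_2/\Omega)$ is tight. By \eqref{eq:output}, $\Gamma_{n+1}L_n$ has the law
of $X_2/\mu_2$, with independent factors on both sides. Both assertions now follow
from $\Gamma_{n+1}/n\to1$, $\ave{\Gamma_{n+1}^r}\sim n^r$ and
$\ln(n\Omega)=\Lambda(n)+O(1)$.
\end{proof}

Here is why Proposition~\ref{prop:main} takes work. One step translates a straight
line $s$ of slope $\ell$ by $\gamma+\ln\ell$. Slowly varying profiles therefore
follow the Hamilton-Jacobi equation
\begin{equation}\label{eq:HJ}
\partial_ts+\ell\,(\gamma+\ln\ell)=0,\qquad\ell=\partial_us,
\end{equation}
whose characteristics have velocity $(1+\gamma+\ln\ell,\ell)$ in the
$(u,s)$-plane. The similarity solution is a rarefaction fan, and $(u_k,k)$ is one
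of its characteristics. The fans of successive rounds meet in shocks, which in the
late rounds are only $O(i)$ away from $u_k$. We must show that these shocks do not
disturb $u_k$ during the remaining $i$ rounds. There is no maximum principle to
help, since the linearized kernel $z(2-z)\E^{-z}$ changes sign.

\section{Entropy Estimates}\label{sec:ent}

We measure the distance from a reference by $\eta(h)=(1-\sqrt h)^2$. Its speed of
propagation involves two functions $\xi,\sigma$ of $P>0$, defined by
\begin{equation}\label{eq:xisigma}
\begin{aligned}
\eta(P)(\xi+2)&=(P-2\sqrt P)\ln P+P-1,\\
\eta(P)(\sigma+1)&=(P-1)(2\sqrt P-1)-P\ln P .
\end{aligned}
\end{equation}
They are smooth, with $\xi(1)=0$, $\sigma(1)=1$ and $|\xi|\le C\ln(2+P)$. In terms
of $r=\sqrt P$,
\[
\sigma=\frac{2r^2(r-1-\ln r)}{(r-1)^2}\ge0,\qquad
\sigma-1-\xi=\frac{2(r^2-1-2r\ln r)}{r-1}\ge c\,\xi^2 .
\]
The last inequality holds because the fraction is positive for $r\ne1$, behaves
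like $\frac23(r-1)^2$ at $1$, tends to $2$ at $0$, and grows linearly at infinity.
Consequently, for $\frac12\le z\le2$,
\begin{equation}\label{eq:loss}
1+\ln z+\xi-z\sigma\le-z(\sigma-1-\xi)-(z-1)\xi\le C(z-1)^2 .
\end{equation}
For functions of $(t,u,s)$ put
\[
\cL_P=\partial_t+\big(1+\gamma+\ln\bar\ell_t(u)+\xi(P)\big)\partial_u
+\bar\ell_t(u)\,\sigma(P)\,\partial_s .
\]
The next result says that disturbances cannot enter a region $\{Z>0\}$ if $Z$
decreases along all these directions.

\begin{proposition}\label{prop:stab}
There are absolute constants $\varepsilon>0$ and $C_0$ with the following property
for all large integers $T$. Let $(\nu_t)_{0\le t\le T}$ be an orbit and
$(\bar s_t)$ an orbit of references. Let $T^{1-\varepsilon}\le W\le
T^{1+\varepsilon}$, $|v|\le2$, $K=10(W+T)$ and
$\exp(-T^\varepsilon)\le\theta\le T^{-C_0}$. Call $\{|u-vt|\le W\}$ the window.
Let $Z(t,u,s)\in[-\infty,\infty)$ be continuous and nonincreasing in $s$. Assume:
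\begin{enumerate}
\item[(A1)] $\nu_t(\mathbb R)\le\exp(T^\varepsilon)$ and
$\nu_t(-\infty,K]\le T^{1+\varepsilon}$.
\item[(A2)] $\alpha_t\le1/T$, and $\frac12\le\bar\ell_t\le2$ on $[-K,K]$.
\item[(A3)] Where $u$ is in the window and $|Z|\le T^{1-\varepsilon}$, the function
$Z$ is $C^2$, with first derivatives bounded by $T^\varepsilon$ and second
derivatives bounded by $T^{\varepsilon-1}$.
\item[(A4)] At the same points, for integer $t$, $\cL_PZ\le-T^{-\varepsilon}$ for
$0<P\le T^2$.
\item[(A5)] $Z(t,u,S_t(u))\le\sqrt T$ for $t<T$ and $W/2\le|u-vt|\le W$.
\item[(A6)] At time $0$, each $u$ in the window with $Z(0,u,S_0(u))>\sqrt T$ is
$\theta$-good.
\end{enumerate}
Then at time $T$ each $u$ with $|u-vT|\le W/2$ and $Z(T,u,S_T(u))\ge-\sqrt T$ is
$T^{C_0}\theta$-good.
\end{proposition}

For the rest of this section we assume (A1) and (A2) and put $R=T^{2\varepsilon}$.
We write $a\lesssim b$ for $a\le T^{C\varepsilon}b$, where $C$ does not depend on
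$\varepsilon$. A quantity is \emph{negligible} if it is $O(\E^{-cR})$. By (A1),
kernel tails beyond distance $R$ are negligible. For $t\ge1$ let $\ell_t$ be the
density of $\nu_t$, and put $M_t=2+\sup_{|u|\le K/4}\ell_t(u)$.
Lemma~\ref{lem:basic}(a) gives $M_t\lesssim T$. Shannon's entropy shows that $M_t$
is usually much smaller.

\begin{lemma}\label{lem:shannon}
$\sum_{t=1}^TM_t^2\lesssim T^2$.
\end{lemma}

\begin{proof}
Fix $t\ge1$ and $w$. Give $z>0$ the probability density
$\ell(w+\ln z)\E^{-z}/p(w)$, with moments $z_1=q/p$ and $z_2$. Let $\kappa(w)$ be
its relative entropy with respect to the exponential law of mean $z_1$. Since
$\ell^+=p/z_1$ and $z_1-1=p'/p$, we have
\begin{equation}\label{eq:shannon}
p\,\kappa=g*(\ell\ln\ell)-p\ln\ell^+(u^+)-p'.
\end{equation}
Differentiating \eqref{eq:map} gives $(\ln\ell^+)'(u^+)=2-z_2/z_1^2\le1$. The
variational formula for relative entropy, with test function $-a(z/z_1)^2$, gives
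$\kappa\ge a(2-z_2/z_1^2)-12a^2$ for all $a\ge0$. Hence
\begin{equation}\label{eq:coerc}
(\ln\ell^+)'(u^+)\le\sqrt{48\,\kappa(w)} .
\end{equation}

Let $\psi$ equal $1$ for $|w|\le K/2$, vanish for $|w|\ge3K/4$, and be linear in
between. Put $\mathcal H_t=\int\psi\,\ell_t\ln\ell_t$, so that
$|\mathcal H_t|\lesssim T$. Integrate \eqref{eq:shannon} against $\psi$. The first
term on the right gives $\mathcal H_t$ and the third gives $0$, with errors
$\lesssim1$. The second gives $-\mathcal H_{t+1}$ once $\psi(w)$ is replaced by
$\psi(u^+)$. Where $p\ge\E^{-R}$ we have $|u^+-w|\le R$ and $|\ln\ell^+|\le3R$, so
this replacement costs $\lesssim1$. Where $p<\E^{-R}$ the integrand is
$O(p|\ln p|)$, and it vanishes unless $w\ge-K$ and $p\le\E^{K-w}$. This part is
negligible. Summing over $t$ gives $\sum_t\int\psi\,p_t\kappa_t\lesssim T$.

Some point of $[-K/3,-K/4]$ has $\ell^+\lesssim1$. Integrate $(\ell^+)'$ from
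there, using \eqref{eq:coerc} and the Cauchy-Schwarz inequality. The mass that
reaches $[-K/3,K/4]$ from points with $\psi(w)<1$ is negligible. We obtain
$M_{t+1}^2\lesssim1+T\int\psi\,p_t\kappa_t$, and the lemma follows.
\end{proof}

The second entropy rests on the identity $\sqrt{\ell^+}\,du^+=\sqrt q\,dw$. Since
$q$ is an average of $\ell$, the integral of $\sqrt\ell$ can only increase. We need
a version with a weight that depends on the solution. Put
$\beta=T^{8\varepsilon-1}$.

\begin{lemma}\label{lem:hell}
Let $\phi(t,u,s)\in[0,1]$ be $C^2$, nonincreasing in $s$, and zero for
$|u|\ge K/5$, with $|\nabla^j\phi|\le\beta^j(\phi+\E^{-R})$ for $j=1,2$. Put
\[
\cE_t=\int\phi(t,u,s_t(u))\,\eta(h_t(u))\,du .
\]
Let $1\le t<T$, and suppose that $\cL_P\phi\le0$ at all points $(t,w,S_t(w))$ for
$0<P\le T^2$. Then
\[
\cE_{t+1}\le\Big(1+\frac{C\ln T}T+T^{C\varepsilon-2}M_t^{3/2}\Big)\cE_t+\E^{-cR}.
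\]
\end{lemma}

\begin{proof}
We drop the index $t$ and omit negligible terms. Unless stated otherwise,
$|w|\le K/5+CR$, $\bar\ell=\bar\ell(w)$, and derivatives of $\phi$ are taken at
$(t,w,S(w))$. Let $\av\cdot$ be the average over $U=w+\ln\Gamma_{2+\alpha}$. Then
$Q=\av h$, and $P$ is the analogous average with $\Gamma_{1+\alpha}$. Put
\[
\cA=\int_{w-R}^{w+R}\eta(h)\,du,\qquad
\cV=\av{(\sqrt h-\sqrt Q)^2},\qquad
\phi^*=\phi(t,w,s(w-R))+\E^{-R}.
\]
By convexity $\eta(P)$, $\eta(Q)$ and $\cV$ are $O(\cA)$. Since
$|1-h|\le C\sqrt{M\eta(h)}$, the quantities $|P-1|$, $\av{|1-h|}$ and the
oscillation of $d$ on $[w-R,w+R]$ are all $\lesssim\sqrt{M\cA}$.

At times in $[t,t+1]$, and at points with $|u-w|\le CR$ and $s\ge s(w-R)-CR$, we
have $|\nabla^j\phi|\le C\beta^j\phi^*$ for $j\le2$. This justifies the Taylor
expansions below. Also
\begin{equation}\label{eq:local}
\int\phi^*\cA\,dw\lesssim\cE .
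\end{equation}
Indeed, if $[w-R,w+R]$ has mass at most $1/\beta$, then
$\phi(t,u,s(u))+\E^{-R}\asymp\phi^*$ on it. Otherwise this is true on its initial
piece of mass $1/\beta$, where $\int\eta(h)\ge c/\beta\gtrsim\cA$. We write $\err$
for any function of $w$ with
\[
|\err|\lesssim\phi^*\Big(T^{-2}M^{3/2}\cA
+T^{-1}\sqrt{M\cA}\,\big(\sqrt{\cV}+|\sqrt P-\sqrt Q|\big)\Big).
\]

\emph{Step 1: averaging.} Let $\hat w=\av U=w+1-\gamma+O(\alpha)$ and
$\hat d=\av d$. Put $\Phi(x)=\phi(t,\hat w,\bar s(\hat w)-x)$ and
$F=\Phi(d(U))-\Phi(\hat d)$. Since $\hat w-U$ is centered, Fubini's theorem and a
second order expansion give
\[
\int\av{\Phi(d)\,\eta(h)}dw=(1+O(\beta^2))\,\cE .
\]
From $\eta(h)=2(1-\sqrt h)-(1-h)$ and $\av{\eta(h)}=\eta(Q)+\cV/\sqrt Q$ we get
\begin{align*}
\av{\Phi(d)\eta(h)}={}&\Phi(\hat d)\big(\eta(Q)+\cV/\sqrt Q\big)
+2\av{F(\sqrt Q-\sqrt h)}\\
&+2(1-\sqrt Q)\av F-\av{F(1-h)} .
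\end{align*}
Here $|F|\lesssim\beta\phi^*\sqrt{M\cA}$ and $|\av F|\lesssim\beta^2\phi^*M\cA$, so
the two middle terms are $\err$. Since $d'=\bar\ell(U)(1-h)$, we have
$\av{F(1-h)}=\av{Fd'}/\bar\ell+\err$. This is nearly a total derivative. To see
it, put
\[
\mathcal J(w)=\av{\int_{\hat d}^{d(U)}\big(\Phi(x)-\Phi(\hat d)\big)dx}.
\]
In $\mathcal J'$, the term containing $\hat d'$ vanishes because
$\av{d-\hat d}=0$. The explicit dependence of $\Phi$ on $w$ contributes
$\lesssim\beta^2\phi^*M\cA$. So $\mathcal J'=\av{Fd'}+\err$. Finally
$\int\mathcal J'/\bar\ell=\int\alpha\mathcal J/\bar\ell$ and
$\alpha\mathcal J=\err$. Thus
\begin{equation}\label{eq:step1}
\int\Phi(\hat d)\,\eta(Q)\,dw\le(1+C\beta^2)\,\cE
-\int\Phi(\hat d)\frac{\cV}{\sqrt Q}\,dw+\int\err\,dw .
\end{equation}

\emph{Step 2: moving the weight.} Put
\[
\phi_1(r)=\phi(t+1,y+\ln r,S),\qquad \phi_2(r)=\phi(t+1,y,S+\bar\ell\,(r-1)).
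\]
Write $\phi_1,\phi_2$ for the values at $r=P$, and $\phi_0$ for the common value
at $r=1$. The kernel of $\av\cdot$ differs from $g+g'$ by $O(\alpha)$ in $L^1$, and
$(g+g')*d=\bar S-S+\bar p(1-P)$. Also
$\bar s(\hat w)-\bar S(w)=\bar\ell+O(\alpha)$. Hence
$\bar s(\hat w)-\hat d=S+\bar\ell P+O(\alpha RM)$. Expanding
$\phi_2-\Phi(\hat d)$, and replacing $\eta(Q)$ by $\eta(P)$ in the first order
term, gives
\begin{equation}\label{eq:step2}
\phi_2\,\eta(Q)=\Phi(\hat d)\,\eta(Q)
+\eta(P)\big[\partial_t\phi+(\ln\bar\ell+\gamma-1)\partial_u\phi
-\bar\ell\,\partial_s\phi\big]+\err .
\end{equation}

\emph{Step 3: the change of variable.} By \eqref{eq:rel},
\[
\cE_{t+1}=I_\infty+\int\phi_1\Big(\sqrt{Q/P}-P^{(1-\alpha^+)/2}\Big)^2dy ,
\]
where $y$ runs over $\mathbb R$ and $I_\infty$ is the contribution of the
half-line, possibly empty, beyond the support of $\nu^+$. Let $\cE^*$ be the same
expression with $\alpha^+$ replaced by $0$. With a dot for $d/dy$, the relation
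$Q=P+\dot P$ gives
\[
\cE^*-\int\phi_2\,\eta(Q)\,dy=I_\infty+\int\Big[(\phi_1-\phi_2)
\big(\eta(P)+2\sqrt P-2\sqrt Q\big)+\dot P\Big(\frac{\phi_1}P-\phi_2\Big)\Big]dy .
\]
The function $\int_1^P(\phi_1(r)/r-\phi_2(r))\,dr$ tends to $0$ as $y\to-\infty$
and to $-I_\infty$ as $y\to\infty$. Subtracting its total derivative turns the
right side into $\int[2(\phi_1-\phi_2)(\sqrt P-\sqrt Q)+\mathcal D]\,dy$, where
\begin{equation}\label{eq:D1}
\mathcal D=(\phi_1-\phi_2)\,\eta(P)
-\int_1^P\Big(\frac{\dot\phi_1(r)}r-\dot\phi_2(r)\Big)dr
\end{equation}
and the derivatives are taken at fixed $r$. We have
$\dot S=\bar\ell P(1+O(\alpha))$. Two of the four resulting integrals are explicit,
and we get
\begin{equation}\label{eq:D2}
\begin{aligned}
\mathcal D={}&(\phi_1-\phi_0)(P-2\sqrt P)+(\phi_2-\phi_0)(2\sqrt P-1)\\
&-\dot S\int_1^P(\partial_s\phi)_1(r)\,\frac{dr}r
+\int_1^P(\partial_u\phi)_2(r)\,dr+O\big(\alpha\beta\phi^*(1+P)^2\big).
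\end{aligned}
\end{equation}
Here the subscripts indicate the same arguments as in $\phi_1(r)$ and $\phi_2(r)$,
and the error comes from $\phi_2$ only. Outside the range $|w|\le K/5+CR$ only the
terms with subscript $1$ remain. They vanish unless $y>0$ and $P\le\E^{K/5-y}$, and
they carry a factor $\sqrt P$, $\sqrt Q$ or $\dot S$. By Lemma~\ref{lem:basic}(a)
their integral is negligible.

Inside the range, $(\phi_1-\phi_2)(\sqrt P-\sqrt Q)$ is negligible where
$P<\E^{-R}$, again by Lemma~\ref{lem:basic}(a). Elsewhere it is $\err$, because
$|\phi_1-\phi_2|\lesssim\beta\phi^*|P-1|$. We now expand $\mathcal D$ to first
order in the derivatives of $\phi$. For $\frac12\le P\le2$ we use \eqref{eq:D1},
and the remainder is $O(\beta^2\phi^*(P-1)^2)$. For other $P$ we use
\eqref{eq:D2}, and the remainder is $O(\beta^2\phi^*(1+P)^{5/2})$. For small $P$
this uses the bound $\phi_1(r)\le C\phi^*r^{-\beta}$, $r<1$. In both cases the
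remainder is $O(\beta^2\phi^*M^{3/2}\eta(P))=\err$, and the first order
coefficients are those in \eqref{eq:xisigma}. So
\begin{equation}\label{eq:step3}
\cE^*=\int\Big(\phi_2\,\eta(Q)+\eta(P)\big[(\xi+2)\partial_u\phi
+(\sigma+1)\bar\ell\,\partial_s\phi\big]+\err\Big)dy .
\end{equation}

\emph{Step 4: absorbing the errors.} The brackets in \eqref{eq:step2} and
\eqref{eq:step3} add up to $\cL_P\phi\le0$. We claim that
\begin{equation}\label{eq:absorb}
\int|\err|\,dw\le\int\Phi(\hat d)\frac{\cV}{\sqrt Q}\,dw
+T^{C\varepsilon-2}M^{3/2}\cE .
\end{equation}
If $\beta RM>1$, then $T\lesssim M$, so $|\err|\lesssim T^{-2}M^{3/2}\phi^*\cA$ and
\eqref{eq:local} suffices. Suppose that $\beta RM\le1$. Then the weights
$\phi+\E^{-R}$ along the curve are comparable within distance $CR$, and the first
term on the right of \eqref{eq:absorb} is at least $cM^{-1/2}\int\phi^*\cV$. Since
$P(y)=\int_0^\infty Q(y-x)\E^{-x}dx$, we have
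\[
(\sqrt P-\sqrt Q)^2\le\int_0^\infty\big(\sqrt{Q(y-x)}-\sqrt{Q(y)}\big)^2\E^{-x}dx .
\]
For $|w-w'|\le1$ the two averaging kernels overlap, so
$(\sqrt{Q(w)}-\sqrt{Q(w')})^2\le C(\cV(w)+\cV(w'))$. Chaining this bound and
integrating gives $\int\phi^*(\sqrt P-\sqrt Q)^2\le C\int\phi^*\cV$. Young's
inequality and \eqref{eq:local} now give \eqref{eq:absorb}. With \eqref{eq:step1}
and $dy=(1+\alpha)dw$ we conclude that
$\cE^*\le(1+C/T+T^{C\varepsilon-2}M^{3/2})\,\cE$.

It remains to restore $\alpha^+$. For $P\le T^2$,
\[
(1+P^{-\beta})\,\big|P^{(1-\alpha^+)/2}-P^{1/2}\big|\le C\alpha\ln T\,|\sqrt P-1| .
\]
By Minkowski's inequality,
$\sqrt{\cE_{t+1}}\le\sqrt{\cE^*}+C\alpha\ln T\,(\int\phi^*\eta(P))^{1/2}$. If
$\beta RM\le1$, the last integral is at most $C\cE$ by Jensen's inequality.
Otherwise it is $\lesssim\cE$, and $\alpha\lesssim T^{-2}M^{3/2}$. The lemma
follows in both cases.
\end{proof}

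\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $H=T^{1-4\varepsilon}$. Fix smooth nondecreasing functions $\chi_1,\chi_2,\chi_3$
as follows. The function $\chi_1$ is the identity on $[-2,2]$, is bounded by $3$,
and is constant on each side of $[-4,4]$. The function $\chi_2$ rises from $0$ to
$5$ on $[0.5,0.9]$, and $\chi_3$ rises from $0$ to $1$ on $[-\frac18,\frac18]$. Put
\[
\tilde Z=H\Big(\chi_1\Big(\frac ZH\Big)+\frac{2t}T-1
-\chi_2\Big(\frac{|u-vt|}W\Big)\Big),\qquad
\phi=\frac{\E^{R\chi_3(\tilde Z/H)}-1}{\E^R-1}.
\]
Consider a point $(t,u,S_t(u))$ with $t<T$ and $|\tilde Z|\le H/2$. It lies in the
window, and (A5) shows that $|Z|\le2H$. By (A4),
\begin{equation}\label{eq:drift}
\cL_P\tilde Z\le-T^{-\varepsilon}+O(T^{-3\varepsilon}\ln T)\le-\tfrac12T^{-\varepsilon}.
\end{equation}
With (A3) this shows that $\phi$ satisfies the assumptions of
Lemma~\ref{lem:hell}.

By Lemma~\ref{lem:basic}(b), each of $s_{t+1}(u)$ and $S_{t+1}(u)$ is at least each
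of $s_t(u-3R)$ and $S_t(u-3R)$, up to a negligible amount. So $\tilde Z$ drops by
at most $CRT^\varepsilon$ when we step back from $(t+1,u)$ to $(t,u-3R)$, on either
curve.

Suppose that $\tilde Z\ge-H/8$ at $(1,u)$, on either curve. Step back. By (A6),
$u-3R$ is $\theta$-good at time $0$. Along good points $\tilde Z$ changes at rate
$O(T^\varepsilon)$, so by continuity and (A6) all of $[u-5R,u+5R]$ is
$\theta$-good. By (F2) and (F1), $h_1(u)=1+O(\theta)$ and $u$ is $C\theta$-good at
time $1$. In particular $\cE_1\le CW\theta^2$. Lemma~\ref{lem:shannon} and
H\"older's inequality give $\sum_tM_t^{3/2}\lesssim T^{7/4}$. For small
$\varepsilon$, Lemma~\ref{lem:hell} therefore yields $\cE_t\le T^C\theta^2$ for all
$t$.

Finally we show by induction on $t\ge1$ that every $u$ with
$\tilde Z(t,u,S_t(u))\ge H/4$ is $Ct\theta'$-good, where $\theta'=T^C\theta\le1/T$.
Take such a $u$ at time $t+1$ and step back. On an interval of length $O(R)$ where
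$\phi(t,\cdot,s_t)=1$, the oscillation of $d_t$ is at most
$C(\cE_t+\sqrt{R\cE_t})\le\theta'$. So $\tilde Z$ changes by $O(RT^\varepsilon)$
there. By continuity, $d_t=d_*+O(\theta')$ on all of $[u-5R,u+5R]$ for some
constant $d_*$. Apply (F1) and (F2) to the reference $\bar s-d_*$. They show that
$\bar S-S-d_*$ is $O(\theta')$ in $C^2$ near $u$, at both times $t$ and $t+1$.
Hence the point $u'=u-1-\gamma-\ln\bar\ell_t(u)$ satisfies
$S_t(u')=S_{t+1}(u)-\bar\ell_t(u)+O(1/T)$. Either
$\tilde Z(t,u',S_t(u'))>H/2$, or \eqref{eq:drift} with $P=1$ and Taylor's formula
show that this value is at least $H/4$. The induction hypothesis at $u'$ gives
$|d_*|\le Ct\theta'+O(\theta')$, which completes the step. The points named in the
proposition have $\tilde Z\ge H/4$ at time $T$.
\end{proof}

\section{Early Rounds}\label{sec:early}

Fix $\delta=\varepsilon/100$ and put
\[
k_0=\exp\big((\ln J)^{1/3}\big),\qquad k_1=J^{1-\delta},\qquad
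r_*=J\exp(-7\ln^2k_0)=J^{1-o(1)}.
\]
For round $k$ we use the block length and the accuracy
\[
T=\Big\lfloor\frac{\min(k,i)}{\ln^4i}\Big\rfloor,\qquad
\theta_k=\exp\big(-\ln^7i-\ln^6J\,\ln(J/k)\big).
\]
Treating $k\le J/2$ and $k>J/2$ separately, one checks that for $k\ge k_0$ and
large $i$
\begin{equation}\label{eq:theta}
\ln(1/\theta_{k-T})\le C\ln^7i\le T^{\varepsilon/2},\qquad
\theta_{k-T}\le\E^{-c\ln^2i}\,\theta_k .
\end{equation}

\begin{lemma}\label{lem:shadow}
With probability at least $1-\exp(-n^{1/21})$ there is an orbit with
$s_0(-\infty)=0$ and $\nu_0=\frac J2\delta_0+\nu'$, where $\nu'$ has mass $J/2$ and
lives on $[\frac12\ln n,\infty)$, such that for $1\le k\le k_1$:
\begin{enumerate}
\item[(a)] $\Sigma_k-S_k$ and its first two derivatives are $O(n^{-c})$ on
$u\ge-0.2\ln n$;
\item[(b)] $\Sigma_k(4(k+1)\ln J)\ge J/2-1$ and $\Sigma_k(-0.9\ln n)\ge-2$.
\end{enumerate}
\end{lemma}

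\begin{proof}
For $0\le k\le k_1$ apply Lemma~\ref{lem:noise} with $B=2n$, $D=0.1\ln n$ and
$w_*=w_k-\frac12\ln n$. Condition \eqref{eq:noisehyp} always holds.

We may assume that no $X_j$ exceeds $\sqrt n$ and that at most $2\sqrt n$ initial
numbers lie below $\sqrt n$. Then $\mu_j=1$ for at least $n/2-2\sqrt n$ indices. By
Lemma~\ref{lem:basic}(c), $\Xi^+$ has mass at most $n^{0.9}$ below $0.9\ln n$. So
Lemma~\ref{lem:noise} for $k=0$ shows that $g*\Xi$ has mass at least
$n/2-Cn^{0.98}$ above $0.7\ln n$. Hence $\mu_j\ge\sqrt n$ for at least
$n/2-Cn^{0.98}$ indices. Moving a mass $O(n^{-0.01})$ turns $\Xi_0$ into a measure
$\nu_0$ of the required form.

Let $\Xi_k^\flat$ be the restriction of $\Xi_k$ to $u\ge-\frac12\ln n$. We show by
induction that it has mass at most $2J$ and that
\[
\|g*\Xi_k^\flat-g*\nu_k\|_{-0.2\ln n}\le J^{k+1}n^{-0.01}.
\]
Note that $a_k=n^{1-o(1)}$ and $J^k=n^{o(1)}$. On $u\ge-0.29\ln n$ the functions
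$g*\Xi_k$ and $g*\Xi_k^\flat$ differ by at most $n^{-0.2}$ in $L^1$. So the claim
for $k$ bounds $\Sigma_k-S_k$, since both tend to $J$ at infinity. It gives (a) by
interpolation, because the third derivatives are $n^{o(1)}$.

Lemma~\ref{lem:basic}(b) with $R=3\ln J$ gives $S_k(4(k+1)\ln J)\ge(J-1)/2$. This
proves the first part of (b) for $k$. By \eqref{eq:helix} it also gives the second
part for $k+1$, and hence the mass bound for $k+1$. Now
$\|g*\Xi_{k+1}^\flat-g*(\Xi_k^\flat)^+\|_{-0.2\ln n}\le n^{-0.01}$. Here we use
Lemma~\ref{lem:noise} on $u\ge-0.29\ln n$, and the smallness of the weight
elsewhere. Lemma~\ref{lem:basic}(d) completes the induction.
\end{proof}

\begin{lemma}\label{lem:early}
For this orbit and $1\le k\le k_1$, we have $s_k\le C\bar s_k$, and every $u$ with
$S_k(u)\le r_*$ is $\theta_k/2$-good.
\end{lemma}

\begin{proof}
All initial rates are at least $1$. Lemma~\ref{lem:basic}(c) gives
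$\lambda_k(r)\ge r^k/k!$, and so $s_k\le(k!\,b_k)^{1/k}\bar s_k\le C\bar s_k$. We
prove the second claim with $r_*$ replaced by $r_k=r_*(1+k^{-\varepsilon/4})$.

\emph{Rounds $k\le k_0$.} The density belonging to $\nu_0$ equals
$\frac J2\E^{-x}$ on $x\ge\frac12$, up to a contribution of $\nu'$ whose size and
mass are at most $\exp(-n^{1/3})$. Hence $|d_1|\le\exp(-k_0^2)$ wherever
$\bar s_1\le J/4$. Suppose that $|d_k|\le\theta$ wherever $\bar s_k\le r$, with
$\theta\ge\exp(-k_0^2)$. By (F1), all points at least $3\ln k_0$ to the left of the
end of this half-line are $C\theta$-good. Fact (F2) applies to those with
$\bar S_k\ge Ck\theta$. Further to the left, $s_{k+1}$ and $\bar s_{k+1}$ are both
$O(k\theta)$ by monotonicity. So $|d_{k+1}|\le Ck\theta$ wherever
$\bar s_{k+1}\le rk_0^{-5/k}$. After $k_0$ such steps the error is below
$\exp(-k_0^2/2)$ and the range still exceeds $4r_*$. This proves the claim for
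$k\le k_0$.

\emph{Rounds $k>k_0$.} It suffices to treat points $u^*$ with
$\bar S_k(u^*)\le4r_*$, because the result then forces $S_k>r_k$ at the right end
of that range. If $\bar S_k(u^*)\le c\theta_k$, goodness follows from
$s_k\le C\bar s_k$. Otherwise $a=\bar\ell_k(u^*)$ lies between $c\theta_k/k$ and
$8r_*/k$. Take rounds $k-T+t$, $0\le t\le T$, divide all masses by $a$, and move the
origin to $u^*-(T-t)\ln a$. The result is again an orbit.

We apply Proposition~\ref{prop:stab} with $v=0$, $W=4T\ln^2T$ and
$\theta=\theta_{k-T}/a$. Since $K=o(k)$, the reference has slope $1+o(1)$ and value
$O(k)$ on $[-K,K]$. With $s\le C\bar s$ and \eqref{eq:theta}, this gives (A1), (A2)
and the required range of $\theta$. Put $T_1=T^{1-\varepsilon/2}$ and
\begin{gather*}
Z_0=r_k/a-s+T_1(3-t/T),\qquad Z_\pm=W/4+(T-t)\ln^2T\pm u,\\
Z=-T_1\ln\big(\E^{-Z_0/T_1}+\E^{-Z_+/T_1}+\E^{-Z_-/T_1}\big).
\end{gather*}
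Then (A3) holds. Since $\sigma\ge0$ and $|\xi|\le C\ln T$, each of the three linear
functions satisfies the inequality in (A4). So does $Z$, whose gradient is a convex
combination of theirs. The bound $Z\le Z_\pm$ gives (A5). The bound $Z\le Z_0$ and
the induction hypothesis give (A6), because $r_k+3aT_1\le r_{k-T}$. If
$S_k(u^*)\le r_k$, then $Z\ge T_1(2-\ln3)>0$ at the target. So $u^*$ is
$T^{C_0}\theta_{k-T}$-good in the original units, and \eqref{eq:theta} finishes the
proof.
\end{proof}

\section{Late Rounds}\label{sec:late}

From now on $k\ge k_1/2$ and $i\ge i_0$, and $o(1)$ refers to $i_0\to\infty$. We
keep the shocks below a barrier that cuts the similarity solution only near $u_k$.
Extend $u_k$ to real $k$, with first derivative $1+\gamma+O(1/k)$ and second
derivative $O(1/k)$. Define
\[
\bar U(s)=u_k+k\ln\frac sk,\qquad V(s)=u_k-i\ln\frac{J-s}i,\qquad\Delta=V-\bar U,
\]
with $\bar U=-\infty$ for $s\le0$ and $V=\infty$ for $s\ge J$. The curve
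$u=\bar U(s)$ is the similarity solution. The curve $u=V(s)$ consists of the
characteristics that meet at the end of the algorithm. Both satisfy
\eqref{eq:HJ} in the form
\begin{equation}\label{eq:HJ2}
\partial_k\bar U=\gamma-\ln\bar U'+O(1/k),\qquad\partial_kV=\gamma-\ln V'+O(1/k),
\end{equation}
where a prime denotes $\partial_s$. The function $\Delta$ is convex and
nonnegative, and $\Delta\sim J(s-k)^2/(2ki)$ for $s-k=o(\min(k,i))$.

Let $\omega_0$ be a small constant, chosen below. Fix a smooth, concave,
nondecreasing function $\Theta$ that equals $1+(1-\omega_0)x$ for
$x\le20/\omega_0$ and is constant for $x\ge21/\omega_0$. The barrier is the
increasing function
\[
G_k(s)=V(s)-\zeta\,\Theta(\Delta(s)/\zeta),\qquad\zeta=i^{1-3\delta}.
\]
Put $W_k=(2\zeta ki/(\omega_0J))^{1/2}$. Then $ci^{1-2\delta}\le W_k=o(T)$. Where
$J-s\asymp i$, we have $G'\asymp1$, the first derivatives of $G$ in $(k,s)$ are
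$O(1)$, and the second derivatives are $O(1/\min(k,i))$.

Put $\omega=1-\Theta'(\Delta/\zeta)$, so that $G'=\omega V'+(1-\omega)\bar U'$. We
use \eqref{eq:HJ2}, the inequality $\Theta(x)-x\Theta'(x)\ge1$, and the strict
concavity of the logarithm. They give
\[
\partial_kG\ge\gamma-\ln G'+c\,\omega(1-\omega)(V'-\bar U')^2+\tfrac12i^{-3\delta},
\]
where the quadratic term is absent if $\omega=1$. Let $Z=u-G_k(s)$, with $k$ as the
time. For any reference with $z=\bar\ell G'\in[\frac12,2]$, \eqref{eq:loss} now
yields
\begin{equation}\label{eq:barrier}
\cL_PZ\le C(z-1)^2-c\,\omega(1-\omega)(V'-\bar U')^2-\tfrac12i^{-3\delta}.
\end{equation}
The constants in \eqref{eq:barrier} do not depend on $\omega_0$.

We prove the following statement by induction on $k$.
\begin{quote}
$(\mathrm H_k)$\quad The point $u_k$ is $\theta_k$-good for $\Sigma_k$. So is every
$u$ with $|u-u_k|\le0.4i$ and $u\ge G_k(\Sigma_k(u))$.
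\end{quote}

\emph{Two consequences.} For a point $u$ as in $(\mathrm H_k)$, put
$s=\bar s_k(u)$. Goodness gives $G_k(s)\le\bar U(s)+o(\zeta)$. Hence
$\omega_0\Delta(s)\le(1+o(1))\zeta$ and $|u-u_k|\le(1+o(1))W_k$. So $(\mathrm H_k)$
implies
\begin{equation}\label{eq:below}
u<G_k(\Sigma_k(u))\qquad\text{for }1.5W_k\le|u-u_k|\le0.4i .
\end{equation}
For $|u-u_k|\ge0.1i$ this inequality reads
$J-\Sigma_k(u)<i\exp(-(u-u_k+\Theta(\infty)\zeta)/i)$. By \eqref{eq:helix} and
$\ln a_k=i\ln2+O(1)$, it takes the same form in rounds $k\pm1$, up to a shift of
$u$ by $O(1)$. Thus \eqref{eq:below} for round $k\pm1$, at distances between $0.2i$
and $0.3i$ from $u_{k\pm1}$, gives
\begin{equation}\label{eq:extend}
u\le G_k(\Sigma_k(u))+O(1)\qquad\text{for }0.4i\le\pm(u-u_k)\le0.45i .
\end{equation}

\emph{Start.} Let $k_1/2\le k\le k_1$ and assume the event of
Lemma~\ref{lem:shadow}. By Lemmas~\ref{lem:shadow}(a) and~\ref{lem:early}, all
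$u\ge-0.2\ln n$ with $\Sigma_k(u)\le r_*/2$ are $\theta_k$-good, and $u_k$ is among
them. All other points with $|u-u_k|\le0.4i$ lie below the barrier, by
Lemma~\ref{lem:shadow}(b). Indeed, if $u<-0.2\ln n$, then
$G_k(\Sigma_k(u))\ge G_k(-2)\ge-o(J)$. If $u\ge4(k+1)\ln J$, then
$G_k(\Sigma_k(u))\ge G_k(J/2-1)\ge u_k+0.6i$. In the remaining case
$G_k(\Sigma_k(u))\ge G_k(r_*/2)\ge r_*/3>u$. So $(\mathrm H_k)$ holds.

\emph{An exact orbit.} Let $k>k_1$, and assume the statement for the earlier
rounds. For each round $k'$ with $k_1/2\le k'<k$ we assume the event of
Lemma~\ref{lem:noise} with
\[
B=i'^2a_{k'},\qquad D=\ln B,\qquad w_*=w_{k'}+u_{k'}-10i',\qquad i'=J-k'.
\]
Let $k-T\le k'\le k$. Since $w_*\ge w_{k'-20}+u_{k'-20}$, goodness of $u_{k'-20}$
gives $N(\E^{-w_*})\le Cia_{k'}\le B/2$. This forces $\mu_j<\E^{w_*}$ for $j>B$,
hence $\E^{-w_*}\sum_{j>B}\mu_j\le B$. So \eqref{eq:noisehyp} holds. Also, the
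restriction $\Xi_{k'}^\flat$ of $\Xi_{k'}$ to $u\ge u_{k'}-10i'$ has mass $O(i)$.
For $k'<k$ we obtain
\[
\|g*\Xi_{k'+1}^\flat-g*(\Xi_{k'}^\flat)^+\|_{u_k-i}\le\E^{-ci}.
\]
On $u\ge u_k-8i$ this follows from Lemma~\ref{lem:noise}, since the discarded atoms
contribute $O(i\E^{-i})$ there. Elsewhere the weight is at most $\E^{-3i}$.

Start an orbit from $\Xi_{k-T}^\flat$, with $s(\infty)=J$, and index it by the
rounds. By Lemma~\ref{lem:basic}(d) the errors grow by at most $i^T=\E^{o(i)}$. As
in Lemma~\ref{lem:shadow}, $S_{k'}-\Sigma_{k'}$ is $O(\E^{-ci})$ in $C^2$ on
$u\ge u_k-i$. The tolerances in Proposition~\ref{prop:stab} absorb this difference.
We apply the proposition twice to this orbit, with $Z=u-G(s)$ and suitable origins
for $t$ and $u$. In both cases (A1)--(A3) follow from the bounds above.

\emph{Points with $|u-u_k|\le2W_k$.} Use all $T$ steps, the reference
\eqref{eq:ref}, $\theta=2\theta_{k-T}$, and the window of half-width $4W_k$ that
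moves with speed $1+\gamma$ and ends at $u_k$. In every round its center is within
$O(1)$ of $u_{k'}$. At the points considered in (A4) we have
$\Delta\le17\zeta/\omega_0$. Hence $\omega=\omega_0$, $u=\bar U(s)+O(\zeta)$, and
\[
z-1=\omega_0\,(V'-\bar U')/\bar U'+O(\zeta/k).
\]
Choose $\omega_0$ so small that the gain of order $\omega_0$ in \eqref{eq:barrier}
exceeds the loss of order $\omega_0^2$. Since $(\zeta/k)^2=O(i^{-4\delta})$, (A4)
follows. Inequality \eqref{eq:below} for the earlier rounds gives (A5), and
$(\mathrm H_{k-T})$ gives (A6). By \eqref{eq:theta}, each of these points with
$u\ge G_k(\Sigma_k(u))$ is $\theta_k$-good.

\emph{Points $u^*$ with $2W_k\le|u^*-u_k|\le0.4i$.} Use only the last
$T'=\lfloor i^{1-10\delta}\rfloor$ steps and the fixed window $|u-u^*|\le T'$. Take
a reference of constant slope $1/G_k'(s^*)$, where $G_k(s^*)=u^*$. Then
$z-1=O(i^{-9\delta})$, and \eqref{eq:barrier} gives (A4). Since $T'=o(W_k)$,
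\eqref{eq:below} and \eqref{eq:extend} show that $Z\le O(1)$ on the curve,
throughout the window, in all earlier rounds. So (A5) holds and (A6) is vacuous. If
$u^*\ge G_k(\Sigma_k(u^*))$, the proposition would make $u^*$ $1$-good for every
choice of the additive constant in the reference. This is impossible, so $u^*$ lies
below the barrier.

The order of these points matters. For $u^*-u_k>0.3i$ we may need
\eqref{eq:extend} in round $k-1$, and it relies on \eqref{eq:below} in round $k$,
to the left of $u_k$. We therefore treat the points with $u^*-u_k\le0.3i$ first.
They depend on earlier rounds only.

\emph{The point $u_k$.} A good point within $\sqrt i$ of $u_{k-1}$ lies at least
$\zeta/2$ above the barrier in round $k-1$. By $(\mathrm H_{k-1})$ and continuity,
this whole interval is good. Facts (F2) and (F1), applied to the exact orbit, give
$|\Sigma_k(u_k)-\bar S_k(u_k)|\le1$. So $u_k$ lies above the barrier in round $k$,
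and it is therefore $\theta_k$-good. This proves $(\mathrm H_k)$.

For $i\le J/2$, the events that we have used fail with total probability at most
\[
\exp(-n^{1/21})+\sum_{i'>i}\exp(-2^{i'/20})\le C\exp(-2^{i/20}).
\]
This proves Proposition~\ref{prop:main}, and with it Theorem~\ref{thm}.\qed

\section{Conclusion}

For uniform inputs the output of LDM is of order $\E^{-\Lambda(n)}$, both in mean
and in probability. Its scale is set by one characteristic of a deterministic map,
and the randomness of the input changes it only by a tight factor. The similarity
Ansatz of \cite{BM} amounts to processing the differences in the order in which
they were created, which is the case of equality in Lemma~\ref{lem:basic}(c).
Sorting mixes them, and this gains a further factor close to $\E^\gamma$ in each
round. That is the source of the power of $n$ in \eqref{eq:ratio}.

Our proof needs very large $n$, but the formula appears to be accurate much
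earlier. Table~\ref{tab} compares it with the three-parameter fit by which
Boettcher and Mertens summarize their simulations. The difference is nearly
constant over four decades. This comparison plays no role in the proof.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
$n$ & $10^3$ & $10^4$ & $10^5$ & $10^6$ & $10^7$\\\hline
fit to $-\ln\ave{L_n}$ & $32.7$ & $56.9$ & $88.2$ & $126.4$ & $171.8$\\
fit minus the expansion of $\ln(nf(n))$ & $0.3$ & $1.9$ & $3.7$ & $5.6$ & $7.5$\\
fit minus $\Lambda(n)$ & $-5.5$ & $-5.8$ & $-5.9$ & $-5.9$ & $-5.8$
\end{tabular}
\caption{Values computed from the rounded parameters in \cite[Table~2]{BM}.}
\label{tab}
\end{table}

The bounded term remains open. It is produced in the last few rounds, where the
shocks reach the characteristic that we have followed. It may depend periodically
on $\log_2(n/\ln n)$, and so may the law of $L_n/\ave{L_n}$. Deciding this seems to
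require the inner structure of the shocks, which our estimates leave aside.

\appendix
\section{Asymptotic Analysis}

Since $-k\ln\Gamma(1+1/k)=\gamma-\pi^2/(12k)+O(k^{-2})$, the recursion in
\eqref{eq:ref} gives $b_J\asymp\E^{\gamma J}J^{1-\pi^2/12}/J!$. By
\eqref{eq:Omega} and Stirling's formula,
\[
\ln\Omega=J\ln n-J\ln J-\frac{J(J-1)}2\ln2+(1+\gamma)J
+\Big(\frac12-\frac{\pi^2}{12}\Big)\ln J+O(1).
\]
The explicit part has bounded derivative in $J$ where $J2^J\asymp n$. We may
therefore replace $J$ by the real solution $j$ of $j2^j=n$, which gives
\[
\ln\Omega=\frac{\ln2}2\,j^2+\Big(1+\gamma+\frac{\ln2}2\Big)j
+\Big(\frac12-\frac{\pi^2}{12}\Big)\ln j+O(1).
\]
With $l=\ln\log_2n$ we have $j\ln2=\ln n-l+l/\ln n+O(l^2/\ln^2n)$. Hence
\[
\ln\Omega=\frac{(\ln n-l)^2}{2\ln2}+\Big(\frac12+\frac{1+\gamma}{\ln2}\Big)\ln n
-\Big(\frac\gamma{\ln2}+\frac{\pi^2}{12}\Big)l+O(1)=\Lambda(n)-\ln n+O(1).
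\]
The ratio of consecutive terms in \eqref{eq:f} is $n2^{-j}/(j+1)$, so $f(n)$ is
comparable to its term of index $J$. Thus
$\Omega/f(n)\asymp\E^{\gamma J}J^{1-\pi^2/12}$. Together with $2^J\asymp n/\ln n$
this gives \eqref{eq:ratio}.

\end{document}
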